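\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\defn}{\triangleq}
\newcommand{\II}{\mathbb{I}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Gr}{Gr{\'i}ma}

\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{Secret key authentication over multiple access channels: the capacity region when the adversary sees the inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

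\begin{abstract}
This paper studies authentication when $L$ senders with independent secret keys share a discrete memoryless multiple access channel. In any of $j$ rounds, an adversary may replace the receiver's observation with a signal sent over his own, possibly noisy, channel. A sender's authentication rate is the exponent of the average probability that a false message is accepted in her name. Under two nondegeneracy assumptions, we give a single-letter characterization of the achievable message, authentication and key consumption rates for every $L$ and $j$. It holds when the adversary sees the inputs of the senders he is not attacking and hears his victim over a channel that is less noisy than the receiver's, and in particular when he sees every input.

If the adversary injects without noise, each set of senders gives up only the largest of its authentication rates, whereas authenticating above a channel code costs their sum. We then consider a noiselessly injecting adversary who hears only what the receiver would hear and is not told the uniformly distributed messages. For a common authentication rate $\alpha$ up to an explicit threshold, and in the limit of many rounds, the largest total message rate is the sum capacity minus $\alpha$. The least total key consumption rate is then $\alpha$, compared with $L\alpha$ for authentication above the channel code.
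\end{abstract}

\section{Introduction}

A message can be authenticated above the channel code, by appending a keyed tag, or inside it, by letting the key decide which channel outputs the receiver accepts. The second option includes the first, and a theory of physical layer authentication should say when it is better and by how much. Perazzone, Graves, Yu and Blum~\cite{partI} asked for the region of achievable message rates, key consumption rates and authentication rates, the last being the exponent of the average probability of accepting a forgery. They gave an inner bound for one sender and any number of rounds, and left the converse open. Their companion paper~\cite{partII} found the one-round region under a weaker metric, which disregards the adversary's atypical observations. In both papers the gain over a tag comes from secrecy. When the adversary hears at least as well as the receiver, their regions collapse to that of a tag followed by a channel code.

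We show that this collapse need not occur when several senders share the channel. Our main result, Theorem~\ref{thm:main}, is the capacity region, under the average metric of~\cite{partI}, for any number of senders and rounds. The adversary may inject through a noisy channel, as in the model of Gungor and Koksal~\cite{gungor}. He is assumed to know the inputs of the other senders and to hear his victim well enough that her secrecy capacity is zero. This covers the usual cryptographic assumption that he sees everything that is sent. With noiseless injection, the message rates $r_\ell$ and authentication rates $\alpha_\ell$ of each set $\cS$ of senders are constrained by
\[
\sum_{\ell\in\cS} r_\ell+\max_{\ell\in\cS}\alpha_\ell\le \II(X_{\cS};Y|X_{\cS^c},V),
\]
where $V$ is a time-sharing variable. Tags placed above a channel code require the sum of the $\alpha_\ell$ in place of their maximum. Thus separating authentication from channel coding can be strictly suboptimal against an adversary who suffers no noise at all. On the adder channel, the largest common authentication rates of the two approaches differ by a factor of order $L/\log L$ for $L$ senders.

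Our second result shows that the key can be shared in the same way. Let the adversary hear only what the receiver would have heard, and let him inject without noise. The messages are uniform and are not given to him, as in~\cite{partI}. Up to an explicit threshold on the authentication rate $\alpha$, and over many rounds, all the senders together need key at rate exactly $\alpha$ (Theorem~\ref{thm:total}). This is what one sender needs on her own, and it is attained although the receiver has no channel advantage.

These results leave the average region open for channels with positive secrecy capacity, including the single-sender case of~\cite{partI}. For such channels Theorem~\ref{thm:main} is exact when there is no key and when the key is unrestricted. Our codes are random, and we make no claim about decoding complexity.

Earlier work on authentication with several senders has had other aims. Keyless authentication over arbitrarily varying channels~\cite{kosut} has been extended to multiple access channels in~\cite{sangwan,beemer}; see the survey~\cite{survey}. These works ask when the forgery probability can be made to vanish, and do not trade its exponent against key rate. Multi-sender authentication codes~\cite{dfy} and aggregate tags~\cite{katz} assume noiseless links. In the wireless literature, tags have been superimposed on multi-user signals and particular detectors analyzed~\cite{xie,yao}. We know of no earlier converse or capacity region for the keyed multiple access problem considered here.

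Section~\ref{sec:for} formulates the problem, and Section~\ref{sec:prior} reviews the methods on which we build. The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. The appendices contain the proofs.

\section{Formulation}\label{sec:for}

\subsection{Notation}

Random variables are uppercase, their values lowercase, and sets calligraphic. All alphabets are finite and logarithms are to base two. Bold face denotes sequences of length $n$ and memoryless extensions, so that $\mbf t(\mbf y|\mbf x)=\prod_{e=1}^n t(y_e|x_e)$. The sets of distributions and of conditional distributions are written $\mcf P(\mcf Y)$ and $\mcf P(\mcf Y|\mcf X)$. The output distribution of a channel $w$ with input distribution $\sigma$ is $w\sigma$. Expectation, entropy, mutual information and divergence are $\EE$, $\HH$, $\II$ and $\DD$.

The senders form the set $\cL\defn\{1,\dots,L\}$. For $\cS\subseteq\cL$ we write $X_\cS\defn(X_\ell)_{\ell\in\cS}$, and likewise for messages, keys and their alphabets. The subscript $-\ell$ stands for $\cL\setminus\{\ell\}$, and the subscript $\cL$ is usually omitted. For a vector of rates, $r(\cS)\defn\sum_{\ell\in\cS}r_\ell$.

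\subsection{Model}

As in~\cite{partI}, the receiver is called Bob and the adversary \Gr. There are three memoryless channels: the multiple access channel $t\in\mcf P(\mcf Y|\mcf X_\cL)$ to Bob, the channel $q\in\mcf P(\mcf Z|\mcf X_\cL)$ to \Gr, and the injection channel $w\in\mcf P(\mcf Y|\mcf U)$ from \Gr{} to Bob. Injection is \emph{noiseless} if $w$ is the identity on $\mcf Y$. We make two nondegeneracy assumptions throughout. First, $t$ depends on the input of every sender. Second, $\max_u w(y|u)>0$ for every $y$, so that no output letter is impossible for \Gr.

Sender $\ell$ shares with Bob a key $K_\ell$, uniform on $\cK_\ell$, which must last for $j$ rounds. In round $i$ she has a message $M^{(i)}_\ell$, uniform on $\cM_\ell$. All keys and messages are independent. Using private randomness, she draws $\mbf X^{(i)}_\ell$ from an encoder $f_{\ell,i}(\cdot|M_\ell^{(i)},K_\ell)$. \Gr{} knows the code and receives $\mbf Z^{(i)}$ through $\mbf q$. If he does not attack, Bob receives $\mbf Y^{(i)}$ through $\mbf t$. If he attacks, he chooses $\mbf u$, and Bob's observation is drawn from $\mbf w(\cdot|\mbf u)$ instead. From this observation and all the keys, a decoder $\varphi_i$ produces for each sender an output $\hat M_\ell\in\cM_\ell\cup\{\mbf{!}\}$, where $\mbf{!}$ means rejection.

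We consider two adversaries. When the \emph{informed} adversary attacks sender $\ell$ in round $i$, he chooses $\mbf u$ as a possibly random function of
\begin{equation}\label{eq:view}
G_i\defn\big(\mbf Z^{(s)},\mbf X^{(s)}_{-\ell}\big)_{s\le i}.
\end{equation}
The \emph{outsider} uses only $(\mbf Z^{(s)})_{s\le i}$ and injects without noise. For one sender and noiseless injection, both are the adversary of~\cite{partI}.

\begin{define}
The channel $q$ \emph{offers no secrecy} if, for every $\ell$ and every fixed $x_{-\ell}$, we have $\II(W;Y)\le\II(W;Z)$ for all Markov chains $W-X_\ell-(Y,Z)$.
\end{define}

In other words, \Gr's channel from each sender is less noisy than Bob's, which is equivalent to zero secrecy capacity~\cite{ck}. This holds when $Z=X$, and also when $q=t$.

\subsection{Operational Definitions}

The \emph{probability of message error} $\varepsilon$ is the largest probability, over the $j$ rounds, that $\hat M\ne M^{(i)}$ when there is no attack. The \emph{forgery probability} of sender $\ell$ is
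\[
\omega_\ell\defn\max \Pr\big(\hat M_\ell\notin\{M_\ell^{(i)},\mbf{!}\}\big),
\]
where the maximum is over rounds $i$ and informed attacks on sender $\ell$ in round $i$. The probability averages over keys, messages and all noise.

\begin{define}
A triple $(r,\alpha,\kappa)$ of non-negative vectors of length $L$, with every $r_\ell>0$, is \emph{achievable} if there is a sequence of codes with $n\to\infty$ and $\varepsilon\to0$ such that, for every $\ell$,
\[
\lim\frac{\log|\cM_\ell|}{n}=r_\ell,\qquad
\liminf\frac{-\log\omega_\ell}{n}\ge\alpha_\ell,\qquad
\limsup\frac{\log|\cK_\ell|}{nj}\le\kappa_\ell .
\]
The \emph{average authentication capacity region} $\mcf C_{\mathrm{AA}(j)}(t,q,w)$ is the closure of the set of achievable triples.
\end{define}

The three quantities are the message rate, the authentication rate and the key consumption rate. Against the outsider we use a single number $\alpha$, the exponent of the largest probability that a false message is accepted for at least one sender. The \emph{many-round region} $\mcf C_{\mathrm{out}}(t,q)$ is the closure of the set of triples $(r,\alpha,\kappa)$ that are achievable against the outsider for some $j$.

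\section{Prior methods}\label{sec:prior}

\subsection{Simmons' strategy and layering}\label{sec:layer}

Simmons~\cite{simmons} treated a noiseless link on which only a key-dependent subset of the words is valid. On a link of rate $R$ used for $j$ rounds, the optimal trade-off is $r+\alpha\le R$ and $(1+j^{-1})\alpha\le\kappa$. It is attained by the padded hash tags of Wegman and Carter~\cite{wc}. Maurer~\cite{maurer} derived the lower bounds on the key by viewing verification as a hypothesis test, and our converse follows that method.

A \emph{layered} system first turns $t$ into $L$ error-free links, whose rates lie in the ordinary capacity region $\mcf C_{\mathrm{MAC}}(t)$. Each sender then authenticates over her own link, which \Gr{} can read and rewrite. The resulting region is
\begin{equation}\label{eq:layer}
r+\alpha\in\mcf C_{\mathrm{MAC}}(t),\qquad (1+j^{-1})\alpha_\ell\le\kappa_\ell\quad\text{for all }\ell .
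\end{equation}
This is also the relevant benchmark for an outsider with $q=t$, since he can run the channel decoder himself. Our first code uses the same tags, but Bob does not decode them before using the keys.

\subsection{Lai's strategy}

Lai, El Gamal and Poor~\cite{lai} protect the key with a wiretap code so that it can be reused. The inner bound of~\cite{partI} combines this with Simmons' strategy. The gain requires positive secrecy capacity. Our second code also hides keys in the channel, but the cover is supplied by the other senders' signals. Mutual masking is familiar from the multiple access wiretap channel~\cite{tekin}, and the condition that our code needs has the form of Steinberg's resolvability region~\cite{steinberg}.

\subsection{Noisy injection}

Gungor and Koksal~\cite{gungor} let the adversary reach the receiver through a channel of his own, and derived achievable exponents for a keyed scheme. Tu and Lai~\cite{tu} studied keyless authentication against such an adversary. They found the optimal exponent at message rate zero, and gave upper and lower bounds at positive rates. Both papers concern one sender.

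\subsection{Aggregate tags}

Katz and Lindell~\cite{katz} showed that the tags of many senders can be replaced by their exclusive-or. This is the closest precedent for paying for only one tag. It needs a node that collects and adds the tags, or a channel that happens to add them. Our senders do not cooperate, and $t$ need not have any algebraic structure. Even on the adder channel, reserving a time slot for the sum of the tags is suboptimal (Section~\ref{sec:ex}).

\section{Main Contributions}\label{sec:main}

Let $\mcf Q$ be the set of distributions $p=p_V\prod_\ell p_{X_\ell|V}$ with $V$ finite, and let $Y$ and $Z$ be the outputs of $t$ and $q$. For $\mu\in\mcf P(\mcf Y)$, define
\[
d(\mu)\defn\min_{\sigma\in\mcf P(\mcf U)}\DD(\mu\|w\sigma),
\]
which measures how poorly \Gr{} can imitate $\mu$. For $p\in\mcf Q$ and $\cS\subseteq\cL$, including the empty set, put
\[
I_\cS(p)\defn\II(X_\cS;Y|X_{\cS^c},V),\qquad
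D_\cS(p)\defn\EE\big[d\big(p_{Y|X_{\cS^c},V}(\cdot|X_{\cS^c},V)\big)\big].
\]

\begin{theorem}\label{thm:main}
Let $\mcf R_j(t,w)$ be the set of non-negative $(r,\alpha,\kappa)$ for which some $p\in\mcf Q$ satisfies, for all $\cS\subseteq\cL$,
\begin{align}
r(\cS)&\le I_\cS(p),\label{eq:r1}\\
r(\cS)+\alpha_\ell&\le I_\cS(p)+D_\cS(p) &&\text{for all }\ell\in\cS,\label{eq:r2}\\
r(\cS)+\alpha_\ell&\le I_\cS(p)+D_\cS(p)+\tfrac{j}{j+1}\kappa_\ell &&\text{for all }\ell\notin\cS.\label{eq:r3}
\end{align}
It suffices to let $V$ take $2^{L+1}$ values. For all $L$, $j$, $t$ and $w$ satisfying the nondegeneracy assumptions of Section~\ref{sec:for}, the following hold.
\begin{enumerate}
\item[(a)] $\mcf R_j(t,w)\subseteq\mcf C_{\mathrm{AA}(j)}(t,q,w)$ for every $q$. This remains true if \Gr{} is given all the messages and the keys of all senders but his victim.
\item[(b)] If $q$ offers no secrecy, then $\mcf C_{\mathrm{AA}(j)}(t,q,w)=\mcf R_j(t,w)$.
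\item[(c)] For every $q$, each point of $\mcf C_{\mathrm{AA}(j)}(t,q,w)$ satisfies~\eqref{eq:r1}--\eqref{eq:r3} for some $p$ when $j/(j+1)$ is replaced by $j$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:direct}, and parts (b) and (c) in Appendix~\ref{app:conv}. For every $q$, parts (a) and (c) determine the achievable pairs $(r,\alpha)$ with no key and with unrestricted keys.

Each of the bounds~\eqref{eq:r2} and~\eqref{eq:r3} corresponds to an attack. \Gr{} imitates the output produced by definite inputs of the senders in $\cS^c$ and random inputs of those in $\cS$. The imitation costs $D_\cS$, and the chance that Bob finds matching codewords for $\cS$ costs a further $I_\cS-r(\cS)$. \Gr{} can reuse the inputs of the other senders for free. If his victim lies in $\cS^c$, he must also guess a new valid input for her, which costs $j\kappa_\ell/(j+1)$. The theorem says that, against a good code, no attack has a better exponent than the best of these $2^L$.

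To describe the case of noiseless injection, let $C_\Sigma\defn\max_p I_\cL(p)$ be the sum capacity. For $L\ge2$ define
\begin{equation}\label{eq:astar}
\alpha^*(p)\defn\min_{\Pi}\frac{\sum_{\mcf B\in\Pi}I_{\mcf B}(p)-I_\cL(p)}{|\Pi|-1},
\qquad
\alpha^*\defn\max_{p:\,I_\cL(p)=C_\Sigma}\alpha^*(p),
\end{equation}
where $\Pi$ ranges over the partitions of $\cL$ into at least two blocks. For two senders, $\alpha^*(p)=\II(X_1;X_2|Y,V)$, so the threshold measures how strongly the channel mixes the inputs. A similar minimum over partitions governs multiterminal secret key agreement~\cite{chan}.

\begin{cor}\label{cor:max}
Suppose that injection is noiseless and $q$ offers no secrecy.
\begin{enumerate}
\item[(a)] The capacity region consists of the non-negative $(r,\alpha,\kappa)$ such that, for some $p\in\mcf Q$,
\[
r(\cS)+\max_{\ell\in\cS}\alpha_\ell\le I_\cS(p)\quad\text{for all }\cS\ne\emptyset,\qquad (1+j^{-1})\alpha_\ell\le\kappa_\ell\quad\text{for all }\ell .
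\]
\item[(b)] It equals the layered region~\eqref{eq:layer} if and only if $(I_{\{\ell\}}(p))_{\ell\in\cL}\in\mcf C_{\mathrm{MAC}}(t)$ for every $p\in\mcf Q$.
\item[(c)] Let $L\ge2$, let the keys be unrestricted, and let every sender have authentication rate $\alpha_0$. Then $r(\cL)\le C_\Sigma-\alpha_0$, and equality is possible if and only if $\alpha_0\le\alpha^*$.
\end{enumerate}
\end{cor}

By (b), layering is optimal only when the sum-rate constraints of the channel play no role. The loss has a simple cause. A layered receiver must recover all $L$ tags from the channel output. Bob can instead compute the tags of each candidate message tuple and test them together, and this test can be reliable at tag rates that he could not decode.

For one sender, Theorem~\ref{thm:main} shows how a noisy injection channel and a key combine.

\begin{cor}\label{cor:one}
If $L=1$ and $q$ offers no secrecy, the capacity region consists of the non-negative $(r,\alpha,\kappa)$ such that, for some $p\in\mcf P(\mcf X)$,
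\[
r\le\II(X;Y),\qquad
r+\alpha\le\II(X;Y)+d(tp),\qquad
\alpha\le\sum_x p(x)\,d\big(t(\cdot|x)\big)+\tfrac{j}{j+1}\kappa .
\]
\end{cor}

Both corollaries are proved in Appendix~\ref{app:cor}.

We now turn to the outsider. He cannot remove the other senders' signals, so a sender may need much less key than~\eqref{eq:r3} demands.

\begin{theorem}\label{thm:out}
Let $\alpha>0$, and let $r$ and $\kappa$ be non-negative vectors. Suppose that some $p\in\mcf Q$ and some vector $\rho\ge r$ satisfy
\begin{equation}\label{eq:out}
\rho(\cS)+\alpha\le I_\cS(p),\qquad \rho(\cS)+\kappa(\cS)\ge\II(X_\cS;Z|V)
\end{equation}
for every nonempty $\cS\subseteq\cL$. Then $(r,\alpha,\kappa)\in\mcf C_{\mathrm{out}}(t,q)$.
\end{theorem}

The proof is in Appendix~\ref{app:out}. As explained in~\cite{partI}, a bound on average leakage does not control the forgery exponent, because rare observations can dominate it. We therefore bound the forgery probability directly, and use the fact that \Gr{} cannot be lucky in more than a bounded number of rounds without exhausting the exponent.

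Our last result matches this bound with a converse for the totals.

\begin{theorem}\label{thm:total}
Let $L\ge2$, and let $q$ be a degraded version of $t$.
\begin{enumerate}
\item[(a)] Every $(r,\alpha,\kappa)\in\mcf C_{\mathrm{out}}(t,q)$ satisfies, for some $p\in\mcf Q$,
\begin{equation}\label{eq:total}
r(\cL)+\alpha\le\II(X;Y|V),\qquad \kappa(\cL)\ge\alpha-\II(X;Y|V)+\II(X;Z|V).
\end{equation}
\item[(b)] If $p\in\mcf Q$ and $0<\alpha\le\alpha^*(p)$, there is an $r$ meeting the first bound with equality such that $(r,\alpha,\kappa)\in\mcf C_{\mathrm{out}}(t,q)$ for every non-negative $\kappa$ satisfying the second.
\item[(c)] If $q=t$ and $0<\alpha\le\alpha^*$, the largest total message rate in $\mcf C_{\mathrm{out}}(t,t)$ at authentication rate $\alpha$ is $C_\Sigma-\alpha$, and the least total key consumption rate is $\alpha$. The two are attained together, with any division of the key rate among the senders.
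\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:total}. In the setting of (c), a layered system has total message rate at most $C_\Sigma-L\alpha$ and total key rate at least $L\alpha$. The saving in key has the same source as the saving in rate. \Gr's observation carries $C_\Sigma$ bits per symbol, of which the messages occupy all but $\alpha$, however many keys shaped the signal. A sender who is assigned key rate zero still holds a key, but its length is negligible per round. We do not determine $\mcf C_{\mathrm{out}}$ above the threshold, nor the outsider's region for a fixed number of rounds.

\section{Examples}\label{sec:ex}

Consider the adder channel $Y=X_1+\dots+X_L$, with binary inputs and integer addition. Let $q=t$ and let injection be noiseless. Write $h_s$ for the entropy of the binomial distribution with parameters $s$ and $1/2$, so that $h_1=1$ and $h_L=\frac12\log L+O(1)$. Uniform inputs maximize every $I_\cS$~\cite{shepp}, giving $I_\cS=h_{|\cS|}$.

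At vanishing message rates, Corollary~\ref{cor:max} allows every sender authentication rate $1$. A layered system allows a common rate of only $h_L/L$. The threshold is
\[
\alpha^*=\frac{L-h_L}{L-1},
\]
which tends to $1$ as $L$ grows. Indeed, the partition into single senders shows that $\alpha^*$ is at most this value. At this value of $\alpha$, the equal rates $(h_L-\alpha)/L$ meet the constraints with equality for $|\cS|=1$ and $|\cS|=L$. They satisfy the others because submodularity of $I_\cS$ makes $h_s$ concave in $s$.

The table takes $\alpha=1/4$. It includes the scheme that reserves a fraction $\alpha$ of the block for the sum of the uncoded tags, whose total message rate is $(1-\alpha)h_L$. The key rates are those against the outsider over many rounds. A dash means that the layered system cannot reach $\alpha=1/4$.
\begin{center}
\begin{tabular}{l|cccc}
Number of senders & 2 & 4 & 8 & 16\\ \hline\hline
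Sum capacity $C_\Sigma$ & 1.50 & 2.03 & 2.54 & 3.05\\
Threshold $\alpha^*$ & 0.50 & 0.66 & 0.78 & 0.86\\ \hline
Total message rate, optimal & 1.25 & 1.78 & 2.29 & 2.80\\
Total message rate, reserved slot & 1.13 & 1.52 & 1.91 & 2.28\\
Total message rate, layered & 1.00 & 1.03 & 0.54 & --\\ \hline
Total key rate, optimal & 0.25 & 0.25 & 0.25 & 0.25\\
Total key rate, layered & 0.50 & 1.00 & 2.00 & --
\end{tabular}
\end{center}

Next let $L=1$ and $Z=X$. Take $t$ and $w$ to be binary symmetric with crossover probabilities $\lambda_t<\lambda_w\le1/2$, and let $C$ be the capacity of $t$. With $\DD$ denoting binary divergence, Corollary~\ref{cor:one} gives the region
\[
r+\alpha\le C,\qquad \alpha\le\DD(\lambda_t\|\lambda_w)+\tfrac{j}{j+1}\kappa .
\]
Here \Gr's extra noise saves key, but does not enlarge $r+\alpha$. It can do so for other channels. Let $t$ be the noiseless binary channel, and let $w(1|0)=0$ and $w(1|1)=1/4$. The uniform input then gives $r=1$ and $\alpha=1-\frac12\log3\approx0.21$ with no key.

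\appendices

\section{Code construction primer}\label{app:primer}

We begin with two properties of $d$. The second is the Kuhn--Tucker condition known from log-optimal portfolios~\cite[Section~16.2]{ct}. For each $\mu$, fix a minimizer $\sigma$ in the definition of $d(\mu)$ and write $\mu^\circ\defn w\sigma$.

\begin{lemma}\label{lem:kkt}
The function $d$ is finite and continuous. Moreover, for every $\mu$ and $u$,
\[
\sum_{y:\,\mu(y)>0}w(y|u)\frac{\mu(y)}{\mu^\circ(y)}\le1 .
\]
\end{lemma}
\begin{IEEEproof}
Restrict $\sigma$ to have all entries at least $\eta>0$. By the assumption on $w$, the entries of $w\sigma$ are then bounded away from zero, so the restricted minimum is finite and continuous in $\mu$. Mixing a minimizer with the uniform distribution shows that the restricted minimum exceeds $d(\mu)$ by at most $-\log(1-\eta|\mcf U|)$. Thus $d$ is a uniform limit of continuous functions. In particular, $\mu^\circ(y)>0$ whenever $\mu(y)>0$.

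The derivative of $\DD(\mu\|(1-\eta)\mu^\circ+\eta w(\cdot|u))$ at $\eta=0$ is non-negative. It is a positive multiple of one minus the displayed sum.
\end{IEEEproof}

It follows that the vectors $(I_\cS(p),D_\cS(p))_{\cS}$, for $p\in\mcf Q$, form the convex hull of a continuous image of the set of product distributions. This set is compact, so $\mcf R_j(t,w)$ is closed. Since $I_\emptyset=0$, the set has dimension at most $2^{L+1}-1$, and Carath\'eodory's theorem gives the bound on the alphabet of $V$.

Next we define Bob's test. Fix $p\in\mcf Q$ and $\delta>0$. Fix a public sequence $\mbf v$ whose empirical distribution tends to $p_V$. A \emph{random codeword} of sender $\ell$ has independent letters with laws $p_{X_\ell|V}(\cdot|v_e)$. Let $\mu_{\cS,e}$ denote $p_{Y|X_{\cS^c},V}(\cdot|x_{\cS^c,e},v_e)$, obtained by averaging $t$ over the inputs of $\cS$, and put
\begin{equation}\label{eq:munu}
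\mu_\cS(\mbf y|\mbf x_{\cS^c})\defn\prod_{e=1}^n\mu_{\cS,e}(y_e),\qquad
\nu_\cS(\mbf y|\mbf x_{\cS^c})\defn\prod_{e=1}^n\mu^\circ_{\cS,e}(y_e).
\end{equation}
Let $\cA(\mbf x)$ be the set of $\mbf y$ with $\mbf t(\mbf y|\mbf x)>0$ such that, for every $\cS\subseteq\cL$,
\[
\mbf t(\mbf y|\mbf x)\ge2^{n(I_\cS-\delta)}\mu_\cS(\mbf y|\mbf x_{\cS^c})
\quad\text{and}\quad
\mbf t(\mbf y|\mbf x)\ge2^{n(I_\cS+D_\cS-\delta)}\nu_\cS(\mbf y|\mbf x_{\cS^c}).
\]

\begin{lemma}\label{lem:test}
Let $\mbf X_1,\dots,\mbf X_L$ be independent random codewords, with output $\mbf Y$ through $\mbf t$. Then $\Pr(\mbf Y\in\cA(\mbf X))\to1$. For all $\cS$, $\mbf x_{\cS^c}$, $\mbf y$ and $\mbf u$,
\begin{align}
\Pr\big(\mbf y\in\cA(\mbf X_\cS,\mbf x_{\cS^c})\big)&\le2^{-n(I_\cS-\delta)},\label{eq:t1}\\
\EE\big[\mbf w\big(\cA(\mbf X_\cS,\mbf x_{\cS^c})\big|\mbf u\big)\big]&\le2^{-n(I_\cS+D_\cS-\delta)}.\label{eq:t2}
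\end{align}
\end{lemma}
\begin{IEEEproof}
Evaluated at $(\mbf X,\mbf Y)$, both $\log(\mbf t/\mu_\cS)$ and $\log(\mbf t/\nu_\cS)$ are sums of $n$ independent bounded terms. Their means are $nI_\cS+o(n)$ and $n(I_\cS+D_\cS)+o(n)$, so Chebyshev's inequality gives the first claim.

The mean of $\mbf t(\mbf y|\mbf X_\cS,\mbf x_{\cS^c})$ is $\mu_\cS(\mbf y|\mbf x_{\cS^c})$. If this is zero, the probability in~\eqref{eq:t1} is zero. Otherwise Markov's inequality gives~\eqref{eq:t1}, and also bounds the same probability by
\[
2^{-n(I_\cS+D_\cS-\delta)}\,\frac{\mu_\cS(\mbf y|\mbf x_{\cS^c})}{\nu_\cS(\mbf y|\mbf x_{\cS^c})}.
\]
Multiply by $\mbf w(\mbf y|\mbf u)$ and sum over $\mbf y$. The sum factors over the letters, and each factor is at most one by Lemma~\ref{lem:kkt}. This proves~\eqref{eq:t2}.
\end{IEEEproof}

\Gr{} chooses his attack after seeing the codebook, so a bound on the mean over codebooks is not enough. Also, codeword tuples that share a codeword are dependent. The next lemma handles both points. It is a simple form of the polynomial concentration inequality of Kim and Vu~\cite{kimvu}, proved by the moment method used for subgraph counts in~\cite{jor}.

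\begin{lemma}\label{lem:moment}
Let $(\xi_a)$ be a finite family of independent, finitely valued random variables. Let $F=\sum_\theta g_\theta$ be a finite sum, where $g_\theta\ge0$ depends only on the variables indexed by a set $\mcf E_\theta$ of size at most $\beta$, for an integer $\beta\ge1$. Suppose that $\lambda>0$ and that, almost surely,
\begin{equation}\label{eq:planted}
\sum_{\theta:\,\mcf E_\theta\supseteq\cJ}\EE[g_\theta|\xi_\cJ]\le\lambda
\end{equation}
for every index set $\cJ$, including the empty set. Then $\Pr\big(F>2(\beta n^2)^\beta\lambda\big)\le2^{-n^2}$.
\end{lemma}
\begin{IEEEproof}
Let $1\le N\le n^2$. Fix $\theta_1,\dots,\theta_{N-1}$, and let $\mcf N$ be the union of their index sets. By independence, $\EE[g_\theta|\xi_{\mcf N}]=\EE[g_\theta|\xi_\cJ]$ with $\cJ=\mcf E_\theta\cap\mcf N$. There are at most $(|\mcf N|+1)^\beta\le(\beta n^2)^\beta$ possible sets $\cJ$. Grouping the terms by $\cJ$ gives $\EE[F|\xi_{\mcf N}]\le(\beta n^2)^\beta\lambda$.

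Multiply by $g_{\theta_1}\cdots g_{\theta_{N-1}}$, take expectations, and sum over $\theta_1,\dots,\theta_{N-1}$. This yields $\EE[F^N]\le(\beta n^2)^\beta\lambda\,\EE[F^{N-1}]$. Iterate, and apply Markov's inequality to $F^{n^2}$.
\end{IEEEproof}

The last lemma is an instance of the Dilworth truncation of a submodular function~\cite{lovasz}. We include the short proof.

\begin{lemma}\label{lem:part}
Let $L\ge2$, $p\in\mcf Q$ and $\alpha\ge0$. There is a real vector $\rho$ with $\rho(\cS)\le I_\cS-\alpha$ for all nonempty $\cS$, and with equality for $\cS=\cL$, if and only if $\alpha\le\alpha^*(p)$. Any such vector satisfies $\rho(\cS)\ge\II(X_\cS;Y|V)$ for all $\cS\ne\cL$, and so is non-negative.
\end{lemma}
\begin{IEEEproof}
If $\rho$ exists, summing over the blocks of a partition gives $I_\cL-\alpha\le\sum_{\mcf B\in\Pi}(I_{\mcf B}-\alpha)$. Hence $\alpha\le\alpha^*(p)$.

Conversely, start from a very negative vector and raise each coordinate in turn as far as the inequalities allow. Every sender then belongs to a tight set, meaning one whose inequality is an equality. The function
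\[
I_\cS=\sum_{\ell\in\cS}\HH(X_\ell|V)-\HH(X|Y,V)+\HH(X_{\cS^c}|Y,V)
\]
is submodular in $\cS$. If $\cS$ and $\cT$ are tight and intersect, then
\[
\rho(\cS\cup\cT)+\rho(\cS\cap\cT)=I_\cS+I_\cT-2\alpha\ge I_{\cS\cup\cT}+I_{\cS\cap\cT}-2\alpha,
\]
so $\cS\cup\cT$ is tight. The maximal tight sets therefore form a partition $\Pi$. If $\alpha\le\alpha^*(p)$, then $\rho(\cL)=\sum_{\mcf B\in\Pi}(I_{\mcf B}-\alpha)\ge I_\cL-\alpha$, as required.

Finally, for $\cS\ne\cL$ we have $\rho(\cS)=\rho(\cL)-\rho(\cS^c)\ge I_\cL-I_{\cS^c}=\II(X_\cS;Y|V)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:direct}

We may assume that all $r_\ell>0$ and that~\eqref{eq:r1} is strict for nonempty $\cS$. To see this, note that under uniform inputs every $I_\cS$ with $\cS\neq\emptyset$ exceeds $L\eta$ for some $\eta>0$, since $t$ depends on every input. Time-share $p$ with uniform inputs, giving the latter weight $\zeta>0$. The triple with message rates $(1-\zeta)r_\ell+\zeta\eta$, authentication rates $(1-\zeta)\alpha_\ell$ and key rates $\kappa_\ell$ satisfies~\eqref{eq:r1}--\eqref{eq:r3} and has the stated properties. It tends to $(r,\alpha,\kappa)$ as $\zeta\to0$.

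Fix $\delta>0$ with $r(\cS)<I_\cS-\delta$ for all nonempty $\cS$.

\subsection{Code construction}

\noindent\textbf{Tags:} Let $|\cM_\ell|=2^{\lceil nr_\ell\rceil}$ and $b_\ell\defn\lfloor nj\kappa_\ell/(j+1)\rfloor$. If $\kappa_\ell>0$, the key consists of $j+1$ independent uniform elements $A_\ell,B_{\ell,1},\dots,B_{\ell,j}$ of the field of size $2^{b_\ell}$. Write a message $m$ as $c_\ell=O(1)$ field elements $m[1],\dots,m[c_\ell]$. Its tag in round $i$ is
\[
\tau_{\ell,i}(m)\defn B_{\ell,i}+\sum_{h=1}^{c_\ell}m[h]A_\ell^h .
\]
If $\kappa_\ell=0$, there is a single tag value, and we set $c_\ell=1$.

\noindent\textbf{Random codebook generation:} For every sender $\ell$, message $m$ and tag value $\tau$, draw an independent random codeword $\xi_\ell(m,\tau)$.

\noindent\textbf{Encoders:} In round $i$, sender $\ell$ sends $\mbf x_{\ell,i}(m_\ell)\defn\xi_\ell(m_\ell,\tau_{\ell,i}(m_\ell))$.

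\noindent\textbf{Decoder:} If exactly one message tuple $m$ satisfies $\mbf y\in\cA((\mbf x_{\ell,i}(m_\ell))_{\ell\in\cL})$, Bob outputs it. Otherwise he rejects every sender.

\subsection{Message error analysis}

Fix the keys, the round and the transmitted tuple. Distinct messages have independent codewords. By Lemma~\ref{lem:test}, the transmitted tuple passes the test with probability tending to one. A tuple differing from it exactly on $\cS$ passes with probability at most $2^{-n(I_\cS-\delta)}$, and there are at most $2^{nr(\cS)+L}$ such tuples. The expected sum of the error probabilities of the $j$ rounds therefore tends to zero. By Markov's inequality, $\varepsilon=o(1)$ with probability $1-o(1)$ over the codebook.

\subsection{Authentication rate analysis}

Fix a victim $\ell$, a round $i$, the keys $k_{-\ell}$ and an injected sequence $\mbf u$. Define
\[
F\defn\sum_{m_\ell,\tau}\ \sum_{m_{-\ell}}\mbf w\Big(\cA\big(\xi_\ell(m_\ell,\tau),(\mbf x_{\ell',i}(m_{\ell'}))_{\ell'\ne\ell}\big)\Big|\mbf u\Big).
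\]
This sum runs over all of the victim's codewords and over the valid codewords of the others. Each term depends on one codeword of each sender.

We apply Lemma~\ref{lem:moment} with $\beta=L$. The sum in~\eqref{eq:planted} is empty unless $\cJ$ contains at most one codeword of each sender. In that case let $\cS$ be the set of senders with no codeword in $\cJ$. The sum has at most $2^{nr(\cS)+L+b_\ell1\{\ell\in\cS\}}$ terms, each bounded by~\eqref{eq:t2}. By~\eqref{eq:r2} when $\ell\in\cS$, and by~\eqref{eq:r3} when $\ell\notin\cS$, condition~\eqref{eq:planted} holds with
\[
\lambda=2^{L+1+b_\ell-n(\alpha_\ell-\delta)} .
\]
There are only $2^{O(n)}$ choices of $(\ell,i,k_{-\ell},\mbf u)$. With probability $1-o(1)$, the codebook thus satisfies
\begin{equation}\label{eq:F}
F\le n^{O(1)}2^{b_\ell-n(\alpha_\ell-\delta)}
\end{equation}
for all of them. Fix such a codebook for which also $\varepsilon=o(1)$.

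Give \Gr{} all the messages, the keys $K_{-\ell}$, and the tags that the victim uses in all $j$ rounds. These determine every channel input, so he can simulate $G_i$ for any $q$. Because of the pads $B_{\ell,1},\dots,B_{\ell,j}$, the element $A_\ell$ is still uniform given this information. For $m\ne M_\ell^{(i)}$, the difference $\tau_{\ell,i}(m)-\tau_{\ell,i}(M_\ell^{(i)})$ is a nonconstant polynomial in $A_\ell$ of degree at most $c_\ell$. Hence $\tau_{\ell,i}(m)$ takes any given value with conditional probability at most $c_\ell2^{-b_\ell}$. This bound holds trivially when $\kappa_\ell=0$.

A forgery requires Bob's observation to fall in the set $\cA(\cdot)$ of some term of $F$ with $m_\ell\ne M_\ell^{(i)}$ and $\tau=\tau_{\ell,i}(m_\ell)$. Whatever $\mbf u$ \Gr{} chooses, the union bound and~\eqref{eq:F} limit his conditional probability of success to
\[
c_\ell2^{-b_\ell}F\le n^{O(1)}2^{-n(\alpha_\ell-\delta)} .
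\]
Since $\delta$ can be arbitrarily small, part (a) follows.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:conv}

\subsection{Common estimates}

Consider a sequence of codes achieving $(r,\alpha,\kappa)$, with $n$ large. Put
\[
a_\ell\defn\big(1-\varepsilon-|\cM_\ell|^{-1}\big)\log(1/\omega_\ell)-2 ,
\]
so that $\liminf a_\ell/n\ge\alpha_\ell$. We use the following consequence of data processing. If an event has probability $\pi$ under $P$ and $\pi'$ under $P'$, then
\begin{equation}\label{eq:dp}
\pi\log(1/\pi')\le\DD(P\|P')+1 .
\end{equation}

Fix a round $i$ and omit its superscript. Let $p_i$ be the law of a uniform position $V\in\{1,\dots,n\}$ together with the inputs at that position. The senders are independent, so $p_i\in\mcf Q$. Define $\nu_\cS$ by~\eqref{eq:munu}, with $p=p_i$ and $\mbf v=(1,\dots,n)$. For any $\mbf x_{\cS^c}$ of his choice, \Gr{} can give Bob's observation the law $\nu_\cS(\cdot|\mbf x_{\cS^c})$, by drawing the letters of $\mbf u$ independently from the minimizing distributions.

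Without an attack, the law of $\mbf Y$ given $(K,\mbf X_{\cS^c})$ depends on the keys only through $K_\cS$. Call it $T_\cS(\cdot|K_\cS,\mbf X_{\cS^c})$, and define
\[
\Delta_{\cS,i}\defn\EE\big[\DD\big(T_\cS(\cdot|K_\cS,\mbf X_{\cS^c})\,\big\|\,\nu_\cS(\cdot|\mbf X_{\cS^c})\big)\big].
\]
Writing $\log(T_\cS/\nu_\cS)=\log(\mbf t/\nu_\cS)-\log(\mbf t/T_\cS)$ and taking expectations gives
\[
\Delta_{\cS,i}=nI_\cS(p_i)+nD_\cS(p_i)-\II(\mbf X_\cS;\mbf Y|K,\mbf X_{\cS^c}).
\]
The messages $M_\cS$ are independent of $(K,\mbf X_{\cS^c})$. Fano's inequality and memorylessness therefore give
\begin{equation}\label{eq:fano}
(1-\varepsilon)\log|\cM_\cS|-1\le\II(\mbf X_\cS;\mbf Y|K,\mbf X_{\cS^c})\le nI_\cS(p_i),
\end{equation}
and hence
\begin{equation}\label{eq:Delta}
\Delta_{\cS,i}\le n\big[I_\cS(p_i)+D_\cS(p_i)-r(\cS)\big]+o(n).
\end{equation}

\subsection{Three attacks}

\subsubsection{Victim in $\cS$}
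Let $\ell\in\cS$. \Gr{} knows $\mbf X_{\cS^c}$ and produces an observation with law $\nu_\cS(\cdot|\mbf X_{\cS^c})$. Bob's output is then independent of $M_\ell$. If Bob accepts a message for sender $\ell$ with probability $\pi'$, he accepts a false one with probability $\pi'(1-|\cM_\ell|^{-1})$. Thus $\pi'\le2\omega_\ell$. Without an attack he accepts with probability at least $1-\varepsilon$. The divergence between the honest and attacked laws of $K$, $\mbf X_{\cS^c}$ and the observation is $\Delta_{\cS,i}$. By~\eqref{eq:dp},
\begin{equation}\label{eq:a1}
a_\ell\le\Delta_{\cS,i}\qquad(\ell\in\cS).
\end{equation}

\subsubsection{Victim outside $\cS$, using earlier rounds}
Let $\ell\notin\cS$ and $\cT\defn\cS^c\setminus\{\ell\}$. Recall $G_i$ from~\eqref{eq:view}, with $G_0$ constant. For each value of $G_{i-1}$, the joint probability of that value, the keys and the current inputs is the product of a function of $(k_\ell,\mbf x_\ell)$ and a function of $(k_{-\ell},\mbf x_{-\ell})$. This is because $G_{i-1}$ contains the past inputs of the other senders. Therefore
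\begin{equation}\label{eq:ci}
(K_\ell,\mbf X_\ell)\text{ and }(K_{-\ell},\mbf X_{-\ell})\text{ are independent given }G_{i-1}.
\end{equation}

\Gr{} draws a fresh $\tilde{\mbf X}_\ell$ from the conditional law $P(\cdot|G_{i-1})$ of $\mbf X_\ell$. He then produces an observation with law $\nu_\cS(\cdot|\tilde{\mbf X}_\ell,\mbf X_\cT)$. Bob's output is again independent of the current $M_\ell$, so he accepts for sender $\ell$ with probability at most $2\omega_\ell$.

Let $\Gamma\defn(G_{i-1},K_{-\ell},\mbf X_\cT)$. By~\eqref{eq:ci}, the honest observation given $\Gamma$ has law
\[
\sum_{\mbf x_\ell}P(\mbf x_\ell|G_{i-1})\,T_\cS(\cdot|K_\cS,\mbf x_\ell,\mbf X_\cT).
\]
The attacked observation given $(\Gamma,K_\ell)$ has law
\[
\sum_{\mbf x_\ell}P(\mbf x_\ell|G_{i-1})\,\nu_\cS(\cdot|\mbf x_\ell,\mbf X_\cT).
\]
By joint convexity, the expected divergence between these two mixtures is at most $\Delta_{\cS,i}$. The divergence between the honest and attacked laws of $\Gamma$, $K_\ell$ and the observation is thus at most $\II(K_\ell;\mbf Y|\Gamma)+\Delta_{\cS,i}$. Using~\eqref{eq:ci} once more,
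\[
\II(K_\ell;\mbf Y|\Gamma)\le\II(K_\ell;\mbf Y,K_{-\ell},\mbf X_{-\ell}|G_{i-1})=\II(K_\ell;\mbf Y|G_{i-1},\mbf X_{-\ell}).
\]
Now~\eqref{eq:dp} gives, for every $q$,
\begin{equation}\label{eq:a2raw}
a_\ell\le\II(K_\ell;\mbf Y|G_{i-1},\mbf X_{-\ell})+\Delta_{\cS,i}\qquad(\ell\notin\cS).
\end{equation}

Suppose that $q$ offers no secrecy. Take $\mbf Y$ and $\mbf Z$ to be independent given the inputs, and let
\[
W_e\defn(G_{i-1},\mbf X_{-\ell},Y_1,\dots,Y_{e-1},Z_{e+1},\dots,Z_n).
\]
Exchanging one letter of $\mbf Z$ for one of $\mbf Y$ at a time yields the telescoping identity
\[
\II(K_\ell;\mbf Y|G_{i-1},\mbf X_{-\ell})-\II(K_\ell;\mbf Z|G_{i-1},\mbf X_{-\ell})
=\sum_{e=1}^n\big[\II(K_\ell;Y_e|W_e)-\II(K_\ell;Z_e|W_e)\big].
\]
Given $W_e$, the other senders' inputs are fixed and $K_\ell-X_{\ell,e}-(Y_e,Z_e)$ is a Markov chain through $t$ and $q$. Every term of the sum is therefore at most zero. By~\eqref{eq:ci}, $\II(K_\ell;\mbf Z|G_{i-1},\mbf X_{-\ell})=\HH(K_\ell|G_{i-1})-\HH(K_\ell|G_i)$. Thus
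\begin{equation}\label{eq:a2}
a_\ell\le\HH(K_\ell|G_{i-1})-\HH(K_\ell|G_i)+\Delta_{\cS,i}\qquad(\ell\notin\cS).
\end{equation}

\subsubsection{Victim outside $\cS$, guessing the key in the last round}
Let $i=j$, with $\ell$ and $\cT$ as before. \Gr{} draws a key from the posterior law of $K_\ell$ given $G_j$, and encodes a fresh uniform message with it to obtain $\tilde{\mbf X}_\ell$. He produces an observation with law $\nu_\cS(\cdot|\tilde{\mbf X}_\ell,\mbf X_\cT)$.

Compare this with the following experiment. The senders in $\cS\cup\{\ell\}$ encode fresh uniform messages with their true keys, those in $\cT$ keep their inputs, and Bob receives the output of $\mbf t$. This has the law of an honest round. Bob's output for sender $\ell$ therefore lies outside $\{M^{(j)}_\ell,\mbf{!}\}$ with probability at least $1-\varepsilon-|\cM_\ell|^{-1}$. Under the attack, this probability is at most $\omega_\ell$.

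Condition on $(G_j,K,M_\ell^{(j)})$. In the experiment, the probability of observing $\mbf y$ is
\[
\sum_{\mbf x_\ell}P(\mbf x_\ell|K_\ell)\,T_\cS(\mbf y|K_\cS,\mbf x_\ell,\mbf X_\cT).
\]
Keeping only the event that \Gr{} draws the true key, its probability under the attack is at least
\[
P(K_\ell|G_j)\sum_{\mbf x_\ell}P(\mbf x_\ell|K_\ell)\,\nu_\cS(\mbf y|\mbf x_\ell,\mbf X_\cT).
\]
By joint convexity, the expected divergence is at most $\HH(K_\ell|G_j)+\Delta_{\cS,j}$. Hence, for every $q$,
\begin{equation}\label{eq:a3}
a_\ell\le\HH(K_\ell|G_j)+\Delta_{\cS,j}\qquad(\ell\notin\cS).
\end{equation}

\subsection{Combining the rounds}

For part (b), add~\eqref{eq:a2} for $i=1,\dots,j$ to~\eqref{eq:a3}. The entropies telescope, giving
\begin{equation}\label{eq:sum}
(j+1)a_\ell\le\log|\cK_\ell|+\sum_{i=1}^j\Delta_{\cS,i}+\Delta_{\cS,j}\qquad(\ell\notin\cS).
\end{equation}
Let $\bar p\in\mcf Q$ time-share $p_1,\dots,p_j$ with weights $(1,\dots,1,2)/(j+1)$. It does not depend on $\ell$ or $\cS$, and $I_\cS(\bar p)$ and $D_\cS(\bar p)$ are the corresponding weighted averages. Average~\eqref{eq:fano} and~\eqref{eq:a1} with these weights, and divide~\eqref{eq:sum} by $j+1$. After substituting~\eqref{eq:Delta} and dividing by $n$, we obtain~\eqref{eq:r1},~\eqref{eq:r2} and~\eqref{eq:r3} for $\bar p$, up to $o(1)$. The compactness noted after Lemma~\ref{lem:kkt} gives a distribution for which they hold exactly. Since $\mcf R_j(t,w)$ is closed, it contains the capacity region. Together with part (a), this proves (b).

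For part (c), use $p_j$ in place of $\bar p$. Apply~\eqref{eq:fano} and~\eqref{eq:a1} in round $j$, and apply~\eqref{eq:a3} with $\HH(K_\ell|G_j)\le\log|\cK_\ell|$. The limit is taken in the same way.\hfill\IEEEQED

\section{Proof of Corollaries~\ref{cor:max} and~\ref{cor:one}}\label{app:cor}

With noiseless injection, $D_\cS=0$. Then~\eqref{eq:r2} implies~\eqref{eq:r1}, and~\eqref{eq:r3} follows from~\eqref{eq:r1} and its own case $\cS=\emptyset$. This proves Corollary~\ref{cor:max}(a).

For (b), recall that $\mcf C_{\mathrm{MAC}}(t)$ consists of the non-negative $R$ with $R(\cS)\le I_\cS(p)$ for some $p\in\mcf Q$ and all $\cS$~\cite[Section~15.3]{ct}. The layered region is contained in the region of (a), since a maximum of non-negative numbers is at most their sum. Every point in the region of (a) has $r_\ell+\alpha_\ell\le I_{\{\ell\}}(p)$, so the stated condition gives the reverse inclusion. The condition is necessary because the region of (a) contains the point with $r=0$, $\alpha_\ell=I_{\{\ell\}}(p)$ and large keys.

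The bound in (c) is the constraint for $\cS=\cL$. Equality requires $I_\cL(p)=C_\Sigma$, and for such $p$ Lemma~\ref{lem:part} shows that it is possible exactly when $\alpha_0\le\alpha^*(p)$.

For Corollary~\ref{cor:one}, the three inequalities are~\eqref{eq:r1}--\eqref{eq:r3} with $V$ constant. Time sharing does not help, because $D_\emptyset$ is linear in the input distribution, while $\II(X;Y)$ and
\[
\II(X;Y)+d(tp)=\min_\sigma\sum_xp(x)\DD(t(\cdot|x)\|w\sigma)
\]
are concave.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:out}}\label{app:out}

Fix $0<\delta<\alpha/2$ and increase every $\rho_\ell$ by $\delta/L$. Now $\rho_\ell>r_\ell$, the second condition in~\eqref{eq:out} still holds, and the first becomes $\rho(\cS)\le I_\cS-\alpha+\delta$. We show that, for large $j$, message rates $\rho_\ell$, authentication rate $\alpha-2\delta$ and key rates $\kappa_\ell+2\delta$ are achievable. Smaller positive message rates are obtained by padding the messages with private uniform bits. Letting $\delta\to0$ then proves the theorem.

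For $\cT\subseteq\cL$, let $\mbf q_\cT(\mbf z|\mbf x_\cT)$ be the average of $\mbf q(\mbf z|\mbf x)$ over random codewords of the senders outside $\cT$. Only sequences with $\mbf q_\emptyset(\mbf z)>0$ can occur, and we consider no others. They satisfy $\mbf q_\emptyset(\mbf z)\ge2^{-nc}$, where $2^{-c}$ is the least positive value of $p_{Z|V}$. Call $(\mbf x,\mbf z)$ \emph{ordinary} if
\begin{equation}\label{eq:ord}
\mbf q_\cT(\mbf z|\mbf x_\cT)\le2^{n(\II(X_\cT;Z|V)+\delta)}\mbf q_\emptyset(\mbf z)\qquad\text{for all }\cT\subseteq\cL .
\end{equation}
By Hoeffding's inequality there is a $\gamma>0$ such that, for large $n$, independent random codewords and their output fail to be ordinary with probability at most $2^{-n\gamma}$. Fix integers
\begin{equation}\label{eq:j}
N\ge\alpha/\gamma,\qquad j\ge\big[\alpha+\rho(\cL)+(N+1)c\big]/\delta .
\end{equation}
Neither depends on $n$.

\subsection{Code construction}

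\noindent\textbf{Random codebook generation:} Let $|\cM_\ell|=2^{\lceil n\rho_\ell\rceil}$ and $|\cK_\ell|=2^{\lceil nj(\kappa_\ell+2\delta)\rceil}$. For every sender $\ell$, key $k_\ell$, round $i$ and message $m_\ell$, draw an independent random codeword $\xi_\ell(k_\ell,i,m_\ell)$. Write $\xi(k,i,m)$ for the tuple of these codewords.

\noindent\textbf{Encoders:} In round $i$, sender $\ell$ sends $\xi_\ell(K_\ell,i,M_\ell^{(i)})$.

\noindent\textbf{Decoder:} Bob outputs $m$ if it is the only tuple with $\mbf y\in\cA(\xi(K,i,m))$. Otherwise he rejects every sender.

\subsection{Message error analysis}

We have
\begin{equation}\label{eq:union}
\sum_{\cS\ne\emptyset}|\cM_\cS|\,2^{-n(I_\cS-\delta)}\le4^L2^{-n(\alpha-2\delta)} .
\end{equation}
As in Appendix~\ref{app:direct}, it follows that $\varepsilon=o(1)$ with probability $1-o(1)$ over the codebook.

\subsection{Authentication rate analysis}

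Fix the attacked round $i$. Let $\pi_i$ be the probability, given the codebook, that the inputs and \Gr's observation fail to be ordinary in more than $N$ of the rounds before $i$. When the codebook is averaged out, the rounds are independent. Hence $\EE[\pi_i]\le2^j2^{-n\gamma N}\le2^j2^{-n\alpha}$. By Markov's inequality, with probability at least $1-j/n$,
\begin{equation}\label{eq:luck}
\pi_i\le n2^j2^{-n\alpha}\qquad\text{for all }i .
\end{equation}

Now fix $\mbf z^{(1)},\dots,\mbf z^{(i)}$ and $\mbf y$. For keys $k$ and message tuples $m^{(1)},\dots,m^{(i)}$, put
\[
\Lambda_s\defn\frac{\mbf q(\mbf z^{(s)}|\xi(k,s,m^{(s)}))}{\mbf q_\emptyset(\mbf z^{(s)})}\le2^{nc}.
\]
Let $\chi_s$ be the indicator that $(\xi(k,s,m^{(s)}),\mbf z^{(s)})$ is ordinary. Let $\chi$ be the indicator that $\chi_s=0$ for at most $N$ rounds $s<i$. Define
\begin{equation}\label{eq:F2}
F\defn\frac1{|\cK||\cM|^i}\sum_{k,m^{(1)},\dots,m^{(i)}}\ \sum_{m'\ne m^{(i)}}\chi\,1\{\mbf y\in\cA(\xi(k,i,m'))\}\prod_{s=1}^i\Lambda_s .
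\end{equation}
By the union bound, every attack in round $i$ succeeds with probability at most
\begin{equation}\label{eq:succ}
\pi_i+\sum_{\mbf z^{(1)},\dots,\mbf z^{(i)}}\ \Big(\prod_{s=1}^i\mbf q_\emptyset(\mbf z^{(s)})\Big)\max_{\mbf y}F .
\end{equation}
Each term of $F$ depends on at most $\beta=L(j+1)$ codewords. We verify~\eqref{eq:planted} in two cases.

\subsubsection{The set $\cJ$ is empty}
Suppose that $m'$ differs from $m^{(i)}$ exactly on $\cS$. The codewords of $m'_\cS$ are independent of all the other codewords in the term. Average over them using~\eqref{eq:t1}, bound $\chi$ by one, and use $\EE[\prod_s\Lambda_s]=1$. By~\eqref{eq:union}, the sum in~\eqref{eq:planted} is at most $4^L2^{-n(\alpha-2\delta)}$.

\subsubsection{The set $\cJ$ is nonempty}
Let $\cT\ne\emptyset$ be the set of senders with a codeword in $\cJ$. For $s<i$, let $\cT_s\subseteq\cT$ be the set of those with a codeword of round $s$ in $\cJ$. All terms that contain $\cJ$ have the same keys $k_\cT$ and, for $s<i$, the same messages $m^{(s)}_{\cT_s}$.

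In~\eqref{eq:F2}, bound the indicator involving $\mbf y$ by one, and use
\[
\chi\prod_{s=1}^i\Lambda_s\le2^{nc(N+1)}\sum_{\substack{\mcf N\subseteq\{1,\dots,i-1\}\\|\mcf N|\le N}}\ \prod_{\substack{s<i\\ s\notin\mcf N}}\Lambda_s\chi_s .
\]
The conditional expectation of each product given $\xi_\cJ$ factors over the rounds. Consider the codewords of $\cT_s$, which are fixed by $\xi_\cJ$. If they violate~\eqref{eq:ord} for the set $\cT_s$, then $\chi_s=0$. Otherwise the conditional mean of $\Lambda_s$ is $\mbf q_{\cT_s}/\mbf q_\emptyset$, which is bounded by~\eqref{eq:ord}. In both cases, the second condition in~\eqref{eq:out} gives
\[
\frac{\EE[\Lambda_s\chi_s|\xi_\cJ]}{|\cM_{\cT_s}|}\le2^{n(\II(X_{\cT_s};Z|V)+\delta-\rho(\cT_s))}\le2^{n(\kappa(\cT)+\delta)} .
\]

It remains to sum over the free indices. Together with the normalization in~\eqref{eq:F2}, the keys contribute $|\cK_\cT|^{-1}\le2^{-nj(\kappa(\cT)+2\delta)}$. The messages of a round $s<i$ contribute $|\cM_{\cT_s}|^{-1}\le1$, which is included in the last display when $s\notin\mcf N$. The pair $(m^{(i)},m')$ contributes at most $|\cM|$, and there are at most $2^j$ sets $\mcf N$. The sum in~\eqref{eq:planted} is therefore at most
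\[
2^j\cdot2^{nc(N+1)}\cdot2^{n\rho(\cL)+L}\cdot2^{-nj(\kappa(\cT)+2\delta)}\cdot2^{nj(\kappa(\cT)+\delta)}\le2^{j+L}2^{-n\alpha},
\]
where the last step uses~\eqref{eq:j}.

Lemma~\ref{lem:moment} now applies with $\lambda=2^{j+2L}2^{-n(\alpha-2\delta)}$. There are $2^{O(n)}$ choices of $(i,\mbf z^{(1)},\dots,\mbf z^{(i)},\mbf y)$. With probability $1-o(1)$, we have $F\le n^{O(1)}2^{-n(\alpha-2\delta)}$ for all of them. Choose a codebook for which this bound,~\eqref{eq:luck} and $\varepsilon=o(1)$ all hold. By~\eqref{eq:succ}, its forgery probability is at most $n^{O(1)}2^{-n(\alpha-2\delta)}$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:total}}\label{app:total}

For (a), take a sequence of codes achieving $(r,\alpha,\kappa)$ against the outsider over $j$ rounds. Regard the senders as a single sender with message $M$, key $K$ and input $\mbf X$. Let Bob reject whenever he would have rejected any sender. The error probability is unchanged and the forgery probability does not increase. With one sender, the informed adversary is the outsider, so Appendix~\ref{app:conv} applies with $G_i=(\mbf Z^{(s)})_{s\le i}$. The distributions $p_i$ still lie in the set $\mcf Q$ of the original $L$ senders.

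Injection is noiseless, so $D_\cS=0$ and $\Delta_{\emptyset,i}=0$. For each round,~\eqref{eq:Delta},~\eqref{eq:a1} and~\eqref{eq:a2raw} give
\begin{equation}\label{eq:merged}
r(\cL)+\alpha\le\II_{p_i}(X;Y|V)+o(1),\qquad n\alpha\le\II(K;\mbf Y|G_{i-1})+o(n).
\end{equation}
These quantities depend only on the marginal channels. We may therefore take $X-Y-Z$ to be a Markov chain at each letter. Then
\begin{align*}
\II(K;\mbf Y|G_{i-1})-\II(K;\mbf Z|G_{i-1})
&=\II(K;\mbf Y|\mbf Z,G_{i-1})\\
&\le\HH(\mbf Y|\mbf Z)-\HH(\mbf Y|\mbf Z,\mbf X)\\
&\le n\big[\II_{p_i}(X;Y|V)-\II_{p_i}(X;Z|V)\big].
\end{align*}
Substitute this into~\eqref{eq:merged} and average over the rounds, using $\sum_i\II(K;\mbf Z^{(i)}|G_{i-1})\le\log|\cK|$. This gives~\eqref{eq:total}, up to $o(1)$, for the uniform time sharing of $p_1,\dots,p_j$. The pairs $(\II(X;Y|V),\II(X;Z|V))$ form a compact set, so the bounds pass to the limit and to the closure.

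For (b), let $\rho$ be the vector of Lemma~\ref{lem:part} and take $r=\rho$. The first condition in~\eqref{eq:out} holds, with equality for $\cS=\cL$. For $\cS\ne\cL$, the lemma and degradedness give
\[
\rho(\cS)\ge\II(X_\cS;Y|V)\ge\II(X_\cS;Z|V),
\]
so the second condition holds for every non-negative $\kappa$. For $\cS=\cL$, it is the key bound in~\eqref{eq:total}. Theorem~\ref{thm:out} now applies.

For (c), put $q=t$. Part (a) gives $r(\cL)\le C_\Sigma-\alpha$ and $\kappa(\cL)\ge\alpha$. Part (b), with $p$ attaining the maximum in~\eqref{eq:astar}, meets both bounds for every non-negative $\kappa$ with $\kappa(\cL)=\alpha$.\hfill\IEEEQED

\end{document}
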